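# Optimal concentration of weakly dependent Banach-valued sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the Bernstein-type inequality of Blanchard and Zadorozhnyi for $\mathcal C$-mixing processes in smooth Banach spaces. Under their hypotheses, the effective sample size is proportional to $n$ as soon as $\sum_k\Phi_{\mathcal C}(k)/\sqrt k<\infty$, and this condition cannot be weakened. For bounded $\tau$-mixing processes with any log-convex rate, we determine the worst-case deviations up to universal constants. We also remove the boundedness assumption in the $\tau$-mixing case.

*MSC:* 60E15; 60G10, 60B11. *Keywords:* weak dependence, Bernstein and Bennett inequalities, Banach-valued process, lower bounds.

## 1. Introduction

Consider a centered process $(X_i)_{i\ge1}$ in a separable Banach space $(\mathcal B,\|\cdot\|)$, with partial sums $S_n=X_1+\dots+X_n$. We ask how large $\|S_n\|$ can be at confidence level $1-e^{-\nu}$, given a bound $c$ on the summands, a bound $\sigma^2$ on their second moments, and the rate at which a single observation forgets the past. For independent real variables, Bernstein's inequality gives the order $\sigma\sqrt{n\nu}+c\nu$, and Bennett's inequality [1] gains a logarithm in the second term. Pinelis [18] extended both to martingales in 2-smooth spaces.

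For mixing processes, Bernstein-type bounds are known under geometric strong mixing on the real line [14] and under $\beta$-mixing in Hilbert spaces [15]. Those conditions control the joint law of the whole future, whereas the $\mathcal C$-mixing coefficients of Maume-Deschamps [13] control only one future observation. Real-valued inequalities for the latter are due to Hang and Steinwart [8] and to Yuan and Spindler [19]. In Banach spaces, Blanchard and Zadorozhnyi [2] proved that for every $k$ with $\ell=\lfloor n/k\rfloor\ge2$, with probability at least $1-2e^{-\nu}$,
$$
\frac{\|S_n\|}{n}\le 4A_1C_1\Phi_{\mathcal C}(k)+4\sqrt{\frac{B(\sigma^2+C_2\Phi_{\mathcal C}(k))\nu}{\ell}}+\frac{4c\nu}{3\ell}.\tag{1.1}
$$
The constants are recalled in Section 3.1. In [2, 8, 19] the sample size is replaced by an effective sample size which is $o(n)$. The loss is logarithmic for geometric rates and a power of $n$ for polynomial rates.

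Hoeffding-type bounds avoid this loss but ignore $\sigma$. They were obtained by Peligrad, Utev and Wu [17] for real stationary sequences, by Dede [4] in Hilbert spaces, and by Dedecker and Merlevède [6] in smooth Banach spaces. Two questions were left open in [2]: whether a Bernstein-type bound can scale as well as the bound of [6], and whether boundedness can be replaced by a moment condition. We answer the first under the hypotheses of [2] and the second for $\tau$-mixing processes, and we prove lower bounds for both.

Section 2 fixes the notation. Section 3 contains the upper bounds, the lower bounds and a comparison with earlier work. Section 4 gives an application to kernel methods. The proofs are in the Appendix.

## 2. Preliminaries and Notations

Let $\mathcal M_i=\sigma(X_1,\dots,X_i)$, with $\mathcal M_0$ trivial. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal M_i]$ and $S_n^*=\max_{j\le n}\|S_j\|$. The letter $K$ denotes a universal constant whose value may change.

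**Definition 2.1** ([13]). For a space $\mathcal C$ of real functions with a semi-norm $C(\cdot)$, and $k\ge1$, set
$$
\Phi_{\mathcal C}(k)=\sup\big\{\|\mathbb E_if(X_{i+k})-\mathbb Ef(X_{i+k})\|_\infty:\ i\ge0,\ f\in\mathcal C,\ C(f)\le1\big\}.
$$
By the tower property, this sequence is nonincreasing.

**Example 2.2.** The Lipschitz semi-norm gives the coefficients $\tau(k)$, which make sense for any integrable process. Testing against a countable norming family of linear forms shows that, for every Lipschitz map $F:\mathcal B\to\mathcal B$,
$$
\|\mathbb E_iF(X_{i+k})-\mathbb EF(X_{i+k})\|\le\operatorname{Lip}(F)\,\tau(k)\quad\text{a.s.}\tag{2.1}
$$

**Example 2.3.** On $[-c,c]$, the total variation semi-norm gives the coefficients $\tilde\phi(k)$. Since $\tau(k)\le2c\tilde\phi(k)$, our upper bounds for $\tau$-mixing apply to this class too.

## 3. Main assumptions and results

### 3.1. Assumptions

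**Assumption A1.** There is $B\ge1$ such that $\mathbb E\|\sum_jd_j\|^2\le B\sum_j\mathbb E\|d_j\|^2$ for all finite $\mathcal B$-valued martingale difference sequences.

In [2], the first two Gâteaux derivatives of the norm at $x\ne0$ in direction $y$ are assumed bounded by $A_1\|y\|$ and $A_2\|y\|^2/\|x\|$. This implies A1 with $B=A_1^2+A_2$. Indeed, $t\mapsto\|x+ty\|^2$ then has second derivative at most $2B\|y\|^2$, and the linear term of its Taylor expansion has mean zero along a martingale. Thus Hilbert spaces, and $L^p$ spaces with $2\le p<\infty$, are covered.

**Assumption A2.** (a) $\mathbb E\|X_i\|^2\le\sigma^2$ for all $i$, where $\sigma>0$. (b) $\|X_i\|\le c$ a.s. for all $i$, where $c\ge\sigma$.

**Assumption A3.** Every linear form of norm at most one belongs to $\mathcal C$ and has semi-norm at most $C_1$. The function $\|\cdot\|^2$ belongs to $\mathcal C$ and has semi-norm at most $C_2$. These functions are considered on the ball of radius $c$.

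Assumptions A2 and A3 are those of [2]. Stationarity is not assumed.

### 3.2. Main results and corollaries

A *rate* is a nonnegative, nonincreasing sequence $(\phi(k))_{k\ge0}$ with $\phi(0)\ge\sigma$. Throughout, $\nu$ is an integer with $1\le\nu\le n$, and
$$
L=\Big\lceil\frac n\nu\Big\rceil,\qquad v_L=\sum_{k=0}^{L-1}\frac{\sigma\wedge\phi(k)}{\sqrt{k+1}},\qquad b_L=\sum_{k=1}^L\phi(k).
$$
Note that $\sqrt{n\nu}\le\nu\sqrt L\le\sqrt{2n\nu}$. We start with the general setting of (1.1).

**Theorem 3.1.** *Assume A1, A2 and A3. Let $\phi$ be a rate with $\phi(0)=c$, and let $\psi$ be nonincreasing. Suppose that $\phi(k)\ge c\wedge C_1\Phi_{\mathcal C}(k)$ and $\psi(k)\ge C_2\Phi_{\mathcal C}(k)$ for $k\ge1$. Put*
$$
w_L=\sum_{k=0}^{L-1}\frac1{\sqrt{k+1}}\Big(\sum_{j=1}^L\phi(k)^2\wedge\psi(j)\Big)^{1/2}.
$$
*Then, with probability at least $1-e^{-\nu}$,*
$$
S_n^*\le218\sqrt{Bn\nu}\;v_L+\nu\big(c+22\,b_L+154\sqrt B\,w_L\big).\tag{3.1}
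$$

For $\tau$-mixing processes, neither the term $w_L$ nor boundedness is needed. Let $\Sigma_\nu$ be the sum of the $\nu$ largest among $\|X_1\|,\dots,\|X_n\|$.

**Theorem 3.2.** *Assume A1 and A2(a), and let $\phi$ be a rate with $\tau(k)\le\phi(k)$ for $k\ge1$. With probability at least $1-e^{-\nu}$,*
$$
S_n^*\le436\sqrt{Bn\nu}\;v_L+66\,\nu b_L+\Sigma_\nu.\tag{3.2}
$$

The first consequence is Bernstein's inequality in its classical form, with coefficients free of $n$ and $\nu$. The rate need not be summable.

**Corollary 3.3.** *In Theorem 3.2, assume also A2(b) and $\sum_{k\ge1}\phi(k)/\sqrt k<\infty$. With probability at least $1-e^{-\nu}$,*
$$
S_n^*\le530\sqrt{Bn\nu}\;v_\infty+\nu\Big(c+66\sum_{k\ge1:\ \phi(k)>\sigma}\phi(k)\Big).
$$

A finer estimate of $\Sigma_\nu$ yields a Bennett-type inequality and an inequality for unbounded variables.

**Corollary 3.4.** *In the setting of Theorem 3.2, each of the following bounds holds with probability at least $1-3e^{-\nu}$.*

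*(a) Under A2(b), $S_n^*\le K\sqrt B\,Q(n,\nu)$, where*
$$
Q(n,\nu)=\sqrt{n\nu}\,v_L+\nu b_L+\frac{c\nu}{\log\big(e+c/(\sigma\sqrt L+b_L)\big)}.
$$

*(b) If instead*
$$
\mathbb E\|X_i\|^q\le\tfrac12q!\,\sigma^2c^{q-2}\quad\text{for all $i$ and all integers }q\ge2,\tag{3.3}
$$
*then*
$$
S_n^*\le K\sqrt B\Big(\sqrt{n\nu}\,v_L+\nu b_L+\frac{c\nu^2}{\log\big(e+c\nu/(c+b_L)\big)}\Big).
$$

### 3.3. Lower bounds

A rate is *log-convex* if $\phi(k)^2\le\phi(k-1)\phi(k+1)$ for $k\ge1$. Examples are $c(1+k)^{-\gamma}$ for $\gamma>0$, $ce^{-(\theta k)^\gamma}$ for $0<\gamma\le1$, and the rate $(c,0,0,\dots)$ of independent variables.

**Theorem 3.5.** *Let $0<\sigma\le c$ and $\nu\le n/2$. Let $\phi$ be a rate tending to zero with $\phi(0)=c$. In each case below there is a centered, stationary, real process with the stated properties. It may depend on $n$ and $\nu$.*

*(i) For any such $\phi$: $|X_i|\le\sigma$, $\tau\le\phi$, and $\mathbb P(S_n\ge\sqrt{n\nu}\,v_L/17)\ge e^{-8\nu}$.*

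*(ii) If $\phi$ is log-convex and*
$$
n\sigma^2\ge c(c+b_n)e^{-\nu},\tag{3.4}
$$
*then A2 holds, $\tau\le\phi$, and $\mathbb P(S_n\ge Q(n,\nu)/400)\ge e^{-27\nu}$.*

*(iii) If $c=1$, $\phi(k)=(1+k)^{-\gamma}$ with $0<\gamma<3/2$, and $\nu\ge\log(1/\sigma)$, then the hypotheses of Theorem 3.1 hold for some class $\mathcal C$ with $\psi=2\phi$, and $\mathbb P(S_n\ge\kappa_\gamma\nu w_L)\ge e^{-(10+\gamma)\nu}$. Here $\kappa_\gamma>0$ depends only on $\gamma$.*

*(iv) If $c=\sigma=1$, $\phi(k)=e^{-k}$ and $n\le\nu^2$, then (3.3) holds, $\tau\le\phi$, and $\mathbb P\big(S_n\ge\nu^2/(2\log(e\nu))\big)\ge e^{-3\nu}$.*

Condition (3.4) excludes variances so small that values of size $c$ may be invisible at level $e^{-\nu}$. It holds for every $n$ if $\nu\ge\log(2c^2/\sigma^2)$.

**Corollary 3.6.** *Let $\phi$ be a log-convex rate as in Theorem 3.5, and let $28\le\nu\le n/2$. Assume (3.4) with $\nu/56$ in place of $\nu$. Over all centered real processes satisfying A2 and $\tau\le\phi$, the supremum of the $(1-e^{-\nu})$-quantile of $S_n^*$ lies between $Q(n,\nu)/K$ and $KQ(n,\nu)$.*

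Table 1 evaluates the bounds for the usual rates. For $K_\gamma\log(e/\sigma)\le\nu\le n/2$, the resulting orders are optimal in both settings, except possibly for the logarithm marked $\dagger$.

**Table 1.** Order of the bound on $S_n^*/n$, with $c=1$, $x=\nu/n$ and $\psi=2\phi$. Constants depend only on $\gamma$ and $B$.

| Rate $\phi(k)$ | $\tau$-mixing | Term to add under A3 alone |
|---|---|---|
| $e^{-k^\gamma}$, $\gamma\le1$ | $\sigma\log^{1/(2\gamma)}(e/\sigma)\sqrt x+x$ | none |
| $(1+k)^{-\gamma}$, $\gamma>3/2$ | $\sigma^{1-1/(2\gamma)}\sqrt x+x$ | none |
| $\gamma=3/2$ | $\sigma^{2/3}\sqrt x+x$ | $x\log(e/x)$ $\dagger$ |
| $1<\gamma<3/2$ | $\sigma^{1-1/(2\gamma)}\sqrt x+x$ | $x^{(2\gamma+1)/4}$ |
| $\gamma=1$ | $\sqrt{\sigma x}+x\log(e/x)$ | $x^{3/4}$ |
| $1/2<\gamma<1$ | $\sigma^{1-1/(2\gamma)}\sqrt x+x^\gamma$ | $x^{(2\gamma+1)/4}$ |
| $\gamma=1/2$ | $\sqrt x\log(e+\sigma^2/x)$ | $\sqrt x\log(e/x)$ |
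| $0<\gamma<1/2$ | $x^\gamma$ | none |

### 3.4. Discussion of results

*Comparison with (1.1).* Take $\phi=c\wedge C_1\Phi_{\mathcal C}$ and $\psi=C_2\Phi_{\mathcal C}$. Splitting the sums at any $k\ge1$ gives
$$
b_L\le kc+L\phi(k),\qquad v_L\le2\sigma\sqrt k+2\sqrt L\phi(k),\qquad w_L\le2kc+2\sqrt{kL\psi(k)}+2L\phi(k).
$$
So (3.1) implies (1.1) for every $k$, up to a factor $K\sqrt B$. Our numerical constants are larger, and the gain is in the order. For polynomial rates, the best choice of $k$ in (1.1) gives
$$
(\sigma^2x)^{\gamma/(2\gamma+1)}+x^{\gamma/(\gamma+1)}.
$$
For fixed $\sigma$ and $x\to0$, Table 1 improves on this by a power of $x$ for every $\gamma>0$. For geometric rates, the best choice gives $\sigma\sqrt x\log^{1/(2\gamma)}(e/x)+x\log^{1/\gamma}(e/x)$. Here the first logarithm becomes one of $1/\sigma$ and the second disappears.

*Comparison with Hoeffding-type bounds.* In terms of $\phi$, the bounds of [4, 17] have order $\sqrt{n\nu}\sum_{k=0}^n\phi(k)/\sqrt{k+1}$. Theorem 3.1 contains this order, since $v_L$, $(c+b_L)/\sqrt L$ and $w_L/\sqrt L$ are each at most twice that sum.

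The bound of [6] has order $\sqrt{n\nu\,c(c+b_n)}$. Splitting $v_L$ at $k=\lceil1+b_L/\sigma\rceil$ gives $v_L\le4\sqrt{\sigma(\sigma+b_L)}$. Our leading term therefore has the scaling of [6] with $\sigma$ in place of $c$, as asked in [2]. Theorem 3.5(i) shows that $v_L$ cannot be reduced for any rate. In particular, a bound of order $\sqrt n$ holds uniformly over the class if and only if $\sum_k\phi(k)/\sqrt k<\infty$. Related optimality results for the central limit theorem are in [5, 16].

*Unbounded variables.* By Theorem 3.5(iv), the moment condition (3.3) does not give the classical Bernstein inequality, even under geometric mixing. The term $\nu^2/\log(e\nu)$ of Corollary 3.4(b) is attained.

*Origin of the tools.* The proof of (1.1) adds the norms of $k$ interlaced subsums and so loses all cancellation between them. We use at most $\nu$ consecutive blocks and need only a conditional first moment on each.

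The passage from such moments to exponential tails is the John–Nirenberg principle for processes; see Geiss [7] and Lê [11], who also splits the time horizon. The term $\Sigma_\nu$ follows the treatment of independent sums by Klass and Nowicki [10]. Lemma A.3 is a nonstationary form of the dyadic martingale decomposition of [3, 16, 17]. Lemma B.1 realizes Kaluza's log-convex renewal sequences [9] by random cutouts, as in [12]. Our contribution is the variance-sensitive conditional estimates, notably the truncation in Theorem 3.2 at a level depending on the conditioning event, and the matching lower bounds.

## 4. Application to statistical learning

### 4.1. Covariance operators from a $\tau$-mixing sample

Let $(Z_i)$ be stationary with $\tau(k)\le(1+k)^{-\gamma}$, where $\gamma>1$. Let $z\mapsto k_z$ be a 1-Lipschitz feature map into the unit ball of a separable reproducing kernel Hilbert space. Put $T_z=k_z\otimes k_z$, $T=\mathbb ET_{Z_1}\neq0$ and $\widehat T=n^{-1}\sum_{i\le n}T_{Z_i}$. For $\lambda>0$ let $\mathcal N(\lambda)=\operatorname{tr}(T(T+\lambda)^{-1})$.

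The Hilbert–Schmidt operator $X_i=\frac12\sqrt\lambda\,(T+\lambda)^{-1/2}(T_{Z_i}-T)$ is a centered, 1-Lipschitz function of $Z_i$. It satisfies A2 with $c=1$ and $\sigma^2=\lambda\mathcal N(\lambda)$. By Table 1, with probability at least $1-e^{-\nu}$,
$$
\|(T+\lambda)^{-1/2}(\widehat T-T)\|_{\rm HS}\le K_\gamma\Big(\sqrt{\frac{\mathcal N(\lambda)\nu}{n_\lambda}}+\frac{\nu}{n\sqrt\lambda}\Big),\qquad n_\lambda=n\,(\lambda\mathcal N(\lambda))^{1/(2\gamma)}.
$$
In the analysis of spectral regularization in [2], the same quantity is bounded with an effective sample size of order $n_\lambda^{2\gamma/(2\gamma+1)}$ in both terms.

### 4.2. Conclusions and perspectives

For log-convex rates, Corollary 3.6 settles the order of the deviations of bounded $\tau$-mixing sums. Under A3 alone, the worst case can be strictly larger, as it is for $1/2\le\gamma<3/2$. We have not decided whether the logarithm at $\gamma=3/2$ is necessary, and we have not optimized the numerical constants or the dependence on $B$.

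## Appendix A. Proofs of the results in Section 3.2

Cut $\{1,\dots,n\}$ into at most $\nu$ consecutive blocks $(s,s']$ of length at most $L$. We use four lemmas.

**Lemma A.1.** *Suppose some times are marked, the event that $j$ is marked being in $\mathcal M_j$. Let $0<\varepsilon\le1/2$. Assume that for each block $(s,s']$ and each $s\le i<s'$,*
$$
\mathbb P(\text{some }j\in(i,s']\text{ is marked}\mid\mathcal M_i)\le\varepsilon
$$
*whenever $i=s$ or $i$ is marked. Then the number $N$ of marks satisfies $\mathbb P(N\ge z)\le(2-2\varepsilon)^\nu(2\varepsilon)^z$ for all $z\ge0$.*

**Lemma A.2.** *Let $M>0$, and suppose $\mathbb E_i\|S_j-S_i\|\le M$ a.s. whenever $0\le j-i\le L$. Then $S_n^*\le22\nu M+\Sigma_\nu$ with probability at least $1-e^{-\nu}$.*

**Lemma A.3.** *Assume A1. Let $Z_1,\dots,Z_l$ be adapted to a filtration $(\mathcal G_j)_{j\ge0}$. Suppose $\|\mathbb E[Z_j|\mathcal G_{j-k}]\|_{L^2}\le\rho_j(k)$ for $0\le k<j$, where $\rho_j(k)\ge0$ is defined for all $j,k$ and is nonincreasing in $j$. Then*
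$$
\Big\|\sum_{j=1}^l(Z_j-\mathbb E[Z_j|\mathcal G_0])\Big\|_{L^2}\le7\sqrt B\sum_{k=0}^{l-1}\frac{R(k)}{\sqrt{k+1}},\qquad R(k)^2=\sum_{j=1}^l\rho_j(k)^2.
$$

**Lemma A.4.** *Suppose $\tau\le\phi$, and let $m>0$ satisfy $L\sup_i\mathbb E(\|X_i\|-m)_++b_L\le m$. For any $T>0$, with probability at least $1-e^{-\nu}-\mathbb P(\max_{i\le n}\|X_i\|>T)$,*
$$
\Sigma_\nu\le\nu m+\frac{10\,\nu T}{\log(e+T/m)}.
$$

*Proof of Lemma A.1.* Let $N'$ count the marks in $(s,s']$. Conditioning at the successive marks gives $\mathbb P(N'\ge h\mid\mathcal M_s)\le\varepsilon^h$. With $y=1/(2\varepsilon)\ge1$,
$$
\mathbb E_s\,y^{N'}\le1+\sum_{h\ge1}(y^h-y^{h-1})\varepsilon^h=2-2\varepsilon.
$$
Iterating over the blocks gives $\mathbb Ey^N\le(2-2\varepsilon)^\nu$. Apply Markov's inequality. ∎

*Proof of Lemma A.2.* Fix a block $(s,s']$ and $s\le i<s'$. Let $J$ be the first $j>i$ with $\|S_j-S_i\|>11M$. On $\{J=j\}$ with $j\le s'$, we have $\mathbb E_j\|S_{s'}-S_i\|\ge10M$. Hence
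$$
10M\,\mathbb P(J\le s'\mid\mathcal M_i)\le\mathbb E_i\|S_{s'}-S_i\|\le M.
$$
In each block, start from $i=s$, mark $J$ if $J\le s'$, and repeat from $i=J$. Lemma A.1 with $\varepsilon=1/10$ gives $\mathbb P(N\ge\nu)\le0.36^\nu\le e^{-\nu}$.

The marks and the block endpoints cut the path into at most $N+\nu$ pieces. On each piece, the displacement from its starting point is at most $11M$, plus $\|X_j\|$ at the last step if the piece ends at a mark $j$. When $N<\nu$, summing over the pieces proves the claim. ∎

*Proof of Lemma A.3.* Write $P_t=\mathbb E[\,\cdot\mid\mathcal G_t]$ and $\pi_m(j)=2^m\lfloor j/2^m\rfloor$. Then
$$
Z_j-P_0Z_j=\sum_{m\ge0:\,2^m\le l}(P_{\pi_m(j)}-P_{\pi_{m+1}(j)})Z_j.
$$
The $m$-th term vanishes unless $t=\pi_m(j)$ is an odd multiple of $2^m$, and then $\pi_{m+1}(j)=t-2^m$. Its sum over $j$ is therefore $D_m=\sum_td_t$, where $t\le l$ runs over these odd multiples and
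$$
d_t=(P_t-P_{t-2^m})\sum_{0\le k<2^m,\ t+k\le l}Z_{t+k}.
$$
The $d_t$ are martingale differences, and $\|d_t\|_{L^2}\le2\sum_{k<2^m}\rho_t(k)$. The intervals $(t-2^m,t]$ are disjoint, so monotonicity gives $\sum_t\rho_t(k)^2\le2^{-m}R(k)^2$. By A1 and Minkowski's inequality,
$$
\|D_m\|_{L^2}\le2\sqrt B\,2^{-m/2}\sum_{k<2^m}R(k).
$$
Sum over $m$, using $\sum_{m:\,2^m\ge k+1}2^{-m/2}\le3.5/\sqrt{k+1}$. ∎

*Proof of Lemma A.4.* If $T<16m$, then $\log(e+T/m)\le3$, and the bound $\Sigma_\nu\le\nu\max_i\|X_i\|$ suffices.

Otherwise put $t=\sqrt{mT}$ and mark $j$ when $\|X_j\|>m+t$. Since $(\|\cdot\|-m)_+$ is 1-Lipschitz, $\sum_{k=1}^L\mathbb E_i(\|X_{i+k}\|-m)_+\le m$. Thus Lemma A.1 applies with $\varepsilon=m/t\le1/4$. As $2\varepsilon\le\sqrt\varepsilon$, the choice $z=8\nu/\log(T/m)$ gives $\mathbb P(N\ge z)\le2^\nu e^{-2\nu}\le e^{-\nu}$.

If $N<z$ and all the norms are at most $T$, then $\Sigma_\nu\le\nu(m+t)+zT$. Conclude with $t\le T/\log(T/m)$ and $9/\log y\le10/\log(e+y)$ for $y\ge16$. ∎

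In the next two proofs, fix $i\ge0$, $1\le l\le L$ and an event $A\in\mathcal M_i$ of positive probability. Let $\mathbb E^A$ denote expectation under $\mathbb P(\cdot\mid A)$. Conditional expectations given $\mathcal G_j=\mathcal M_{i+j}$ are unchanged under this measure, and we apply Lemma A.3 to it. A bound $\mathbb E^A\|S_{i+l}-S_i\|\le M$ for all such $i,l,A$ is equivalent to the hypothesis of Lemma A.2.

*Proof of Theorem 3.1.* Take $Z_j=X_{i+j}$. By A2, A3 and the argument for (2.1), $\|\mathbb E_{i+j-k}Z_j\|\le\phi(k)$ a.s. Also $\mathbb E^A\|Z_j\|^2\le\sigma^2+\psi(j)$. So Lemma A.3 applies with $\rho_j(k)^2=\phi(k)^2\wedge(\sigma^2+\psi(j))$, for which
$$
R(k)\le\sqrt L\,(\sigma\wedge\phi(k))+\Big(\sum_{j=1}^L\phi(k)^2\wedge\psi(j)\Big)^{1/2}.
$$
Since $\sum_j\|\mathbb E_iZ_j\|\le b_L$, we may take $M=b_L+7\sqrt B(\sqrt Lv_L+w_L)$. Lemma A.2 and $\Sigma_\nu\le c\nu$ give (3.1). ∎

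*Proof of Theorem 3.2.* For each $1\le j\le l$ we choose a number $a_j\in(0,\infty]$, depending on $A$, such that
$$
\mathbb E^A(\|X_{i+j}\|\wedge a_j)^2\le\sigma^2,\qquad\mathbb E^A(\|X_{i+j}\|-a_j)_+\le\phi(j).\tag{A.1}
$$
If $\mathbb E^A\|X_{i+j}\|^2\le\sigma^2$, take $a_j=\infty$. Otherwise, by continuity, some $a=a_j\in(0,\infty)$ gives equality in the first condition. The function
$$
h(x)=(\|x\|\wedge a)^2+2a(\|x\|-a)_+
$$
is $2a$-Lipschitz and at most $\|x\|^2$. Therefore
$$
\sigma^2+2a\,\mathbb E^A(\|X_{i+j}\|-a)_+=\mathbb E^Ah(X_{i+j})\le\sigma^2+2a\phi(j),
$$
which is the second condition.

Let $F_j$ be the radial retraction onto the ball of radius $a_j$; it is 2-Lipschitz in any normed space. Set
$$
Z_j=F_j(X_{i+j})-\mathbb EF_j(X_{i+j}),\qquad W_j=X_{i+j}-F_j(X_{i+j}),
$$
where the expectation is unconditional. By (A.1) and $\|\mathbb EF_j(X_{i+j})\|\le\sigma$, we have $\mathbb E^A\|Z_j\|^2\le4\sigma^2$. Together with (2.1), this allows $\rho_j(k)=2(\sigma\wedge\phi(k))$ in Lemma A.3. Now
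$$
X_{i+j}=(Z_j-\mathbb E_iZ_j)+(W_j-\mathbb E_iW_j)+\mathbb E_iX_{i+j}.
$$
Under $\mathbb E^A$, the last two terms have expected norms at most $2\phi(j)$ and $\phi(j)$, by (A.1) and (2.1). Hence Lemma A.2 applies with $M=14\sqrt{BL}\,v_L+3b_L$. ∎

*Proof of Corollary 3.3.* The terms of $b_L$ with $\phi(k)\le\sigma$ sum to at most $\sum_{k=0}^{L-1}\sigma\wedge\phi(k)\le\sqrt Lv_L$. Insert this and $\Sigma_\nu\le c\nu$ in (3.2). ∎

*Proof of Corollary 3.4.* (a) Since $(t-m)_+\le t^2/(4m)$, Lemma A.4 applies with $m=\sigma\sqrt L+b_L$ and $T=c$. Combine it with (3.2) and $\sigma\le v_L$.

(b) Let $f(t)=e^t-1-t$. By (3.3), $\mathbb Ef(\|X_i\|/(2c))\le\sigma^2/(4c^2)$. Since $f(t)\ge e^t/4$ for $t\ge1$,
$$
\mathbb P(\|X_i\|>t)\le(\sigma/c)^2e^{-t/(2c)}\qquad(t\ge2c).
$$
Put $y=\sigma\sqrt L/c$ and $T=6c(\nu\vee y)$. Then $\mathbb P(\max_i\|X_i\|>T)\le\nu y^2e^{-3(\nu\vee y)}\le e^{-\nu}$. If $y\ge\nu$, outside this event $\Sigma_\nu\le\nu T\le9\sqrt{n\nu}\,v_L$, and we are done.

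If $y<\nu$, take $m=b_L+6c\sqrt\nu$. Then $L\,\mathbb E(\|X_i\|-m)_+\le2c\nu^2e^{-3\sqrt\nu}\le c$, so Lemma A.4 applies. With $r=c\nu/(c+b_L)\le\nu$ we have $m/T\le r^{-1}+r^{-1/2}$, whence $\log(e+T/m)\ge\frac13\log(e+r)$. Finally, the term $6c\nu^{3/2}$ in $\nu m$ is absorbed, because $\nu^{3/2}\le2\nu^2/\log(e+r)$. ∎

## Appendix B. Proofs of the results in Section 3.3

Mixing bounds with respect to a filtration larger than $(\mathcal M_i)$ imply the same bounds for $(\mathcal M_i)$. We use this without further comment.

**Lemma B.1.** *Let $1=u_0\ge u_1\ge\cdots$ be log-convex and eventually equal to $p>0$. Put $U_l=u_1+\dots+u_l$. There is a stationary $\{0,1\}$-valued process $(I_i)$ of mean $p$, adapted to a filtration $(\mathcal G_i)$, with the following properties.*

*(a) $|\mathbb E[I_{i+k}|\mathcal G_i]-p|\le u_k\mathbf 1\{u_k>p\}$.*

*(b) $\mathbb P(I_1=\dots=I_r=1)=pu_1^{r-1}$.*

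*(c) For positive integers $h,r,l$ with $h+rl\le n$,*
$$
\mathbb P\Big(\sum_{i=1}^nI_i\ge r\lceil U_l/2\rceil\Big)\ge\frac{hp}{1+2U_h}\Big(\frac{U_l}{4+8U_l}\Big)^r.
$$

*Proof.* By log-convexity, $k\mapsto u_{k+1}/u_k$ is a distribution function on $\{0,1,\dots\}$. Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. with this law, let $\mathcal G_i=\sigma(\xi_j:j\le i)$, and set
$$
I_j=\prod_{t\ge0}\mathbf 1\{\xi_{j-t}\le t\}.
$$
The mean telescopes to $p$. In $I_{i+k}$, the product over $t<k$ is independent of $\mathcal G_i$ and has mean $u_k$. The remaining product is $\mathcal G_i$-measurable, and equals one a.s. if $u_k=p$. This proves (a).

The remaining product also equals one on $\{I_i=1\}$. So the process renews at each visit to 1, and is at 1 again $k$ steps later with probability $u_k$. This gives (b).

For (c), the sum $I_1+\dots+I_h$ has mean $hp$ and second moment at most $hp(1+2U_h)$. It is therefore nonzero with probability at least $hp/(1+2U_h)$. The number of renewals in the $l$ steps following a renewal has mean $U_l$ and second moment at most $U_l+2U_l^2$. By the Paley–Zygmund inequality, it is at least $\lceil U_l/2\rceil$ with probability at least $U_l/(4+8U_l)$. Apply this $r$ times, restarting each time at the $\lceil U_l/2\rceil$-th renewal. ∎

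*Proof of Theorem 3.5(i).* Put $a_k=\sigma\wedge\phi(k)$ for $k<L$ and $a_k=0$ for $k\ge L$. With i.i.d. standard Gaussian variables $(g_i)_{i\in\mathbb Z}$, define
$$
X_i=\frac12\sum_{l=1}^L(a_{l-1}-a_l)\operatorname{sign}(g_{i-l+1}+\dots+g_i).
$$
This process is centered and stationary, and $|X_i|\le\sigma$. In $X_{i+k}$, the terms with $l\le k$ are independent of $(g_j)_{j\le i}$, and the others sum to at most $a_k/2$ in absolute value. Hence $\tau(k)\le a_k$. Summation by parts gives
$$
V:=\sum_{l=1}^L(a_{l-1}-a_l)\sqrt l=\sum_{k=0}^{L-1}a_k(\sqrt{k+1}-\sqrt k)\ge v_L/2.
$$

Let $\mathbb Q$ be the law obtained by shifting each of $g_{2-L},\dots,g_n$ by $L^{-1/2}$. Under $\mathbb Q$, the $l$-th sign in $X_i$, $1\le i\le n$, has mean $\mathbb P(|g_1|\le\sqrt{l/L})\ge\frac23\sqrt{l/L}$. So $\mathbb E_{\mathbb Q}S_n\ge2\mu$, where $\mu=nV/(6\sqrt L)$.

For fixed $l$, signs at distance at least $l$ are independent, so their sum over $i\le n$ has variance at most $2nl$. By Minkowski's inequality and $L\le n$, we get $\operatorname{Var}_{\mathbb Q}S_n\le nV^2/2\le18\mu^2$. Cantelli's inequality yields $\mathbb Q(S_n\ge\mu)\ge1/19$.

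Finally, $\mathbb E(d\mathbb Q/d\mathbb P)^2=e^{(n+L-1)/L}\le e^{\nu+1}$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(S_n\ge\mu)\ge e^{-\nu-1}/361\ge e^{-8\nu}.
$$
It remains to note that $\mu\ge\sqrt{n\nu}\,v_L/17$. ∎

*Proof of Theorem 3.5(ii).* By scaling, assume $c=1$. Put
$$
G=\sqrt Lv_L,\qquad m=\sigma\sqrt L+b_L,\qquad\Lambda=\frac1{\log(e+1/m)},\qquad H=b_L+\Lambda,
$$
so that $Q(n,\nu)\le\nu(G+H)$. If $H\le14G$, the process of (i) suffices.

Suppose $H>14G$. Apply Lemma B.1 with $p=\sigma^2$ and $u_k=p\vee\phi(k)$, which is log-convex. Set $X_i=I_i-p$. Then A2 holds, and $\tau\le\phi$ by Lemma B.1(a).

We first bound the centering. Let $k_0\ge1$ be the number of $k\in\{0,\dots,L-1\}$ with $\phi(k)\ge\sigma$. Then $G^2\ge Lpk_0$ and $b_L\le k_0+G$. Thus $H\le2k_0+H/14$, so $H\le4k_0$, and
$$
np\le\nu Lp\le\frac{\nu H^2}{196k_0}\le\frac{\nu H}{49}.
$$

Use Lemma B.1(c) with $h=\lceil n/2\rceil$, $l=\lfloor n/(2\nu)\rfloor$ and $r=\lceil\nu\Lambda\rceil\le\nu$. Since $L\le4l$,
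$$
U_l\ge(b_L\vee Lp)/4\ge(1\wedge m)^2/16.
$$
Also $\Lambda\ge b_L/(1+b_L)$, so $H\le3\Lambda(1\vee b_L)$. It follows that
$$
r\lceil U_l/2\rceil\ge\nu\Lambda(1\vee b_L)/8\ge\nu H/24.
$$
On the event in (c), therefore, $S_n\ge\nu H/48\ge Q(n,\nu)/400$.

We now bound the probability of that event. By (3.4) and $U_h\le b_n+hp$, the first factor is at least $(4e^\nu+2)^{-1}\ge e^{-3\nu}$. Next,
$$
\frac{U_l}{4+8U_l}\ge\frac{(1\wedge m)^2}{192}\ge e^{-8/\Lambda}.
$$
Condition (3.4) also gives $m^2\ge n\sigma^2/\nu\ge e^{-2\nu}$, hence $1/\Lambda\le2\nu$. Thus $8r/\Lambda\le8\nu+8/\Lambda\le24\nu$, and the probability is at least $e^{-27\nu}$. ∎

*Proof of Theorem 3.5(iii).* Let $(Y_i)$ be the process of (i) with $s=\sqrt{\phi(L)}$ in place of $\sigma$, and write $v_L(s)$ for the corresponding sum. Independently, take $(I_i)$ from Lemma B.1 with $p=\sigma^2$ and $u_k=p\vee(\phi(L+k)/\phi(L))$. The process $X_i=I_iY_i$ is centered and satisfies A2.

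Let $\mathcal C$ consist of the polynomials $\alpha_0+\alpha_1x+\alpha_2x^2$, with semi-norm $|\alpha_1|+|\alpha_2|$. Then A3 holds with $C_1=C_2=1$. By independence of the two processes, $|\mathbb E_iX_{i+k}|\le\phi(k)$.

For $k\le L$, we have $|\mathbb E_iX_{i+k}^2-\mathbb EX_{i+k}^2|\le s^2\le\phi(k)$. For $k>L$, the variable $Y_{i+k}$ is independent of the past, and Lemma B.1(a) bounds the same difference by $s^2\phi(L+k)/\phi(L)\le\phi(k)$. Thus $\Phi_{\mathcal C}\le\phi$.

Since $u_1\ge e^{-\gamma/L}$ and $p\ge e^{-2\nu}$, the event $I_1=\dots=I_n=1$ has probability at least $e^{-(2+\gamma)\nu}$. By (i) and independence,
$$
\mathbb P\big(S_n\ge\sqrt{n\nu}\,v_L(s)/17\big)\ge e^{-(10+\gamma)\nu}.
$$
Estimate (C.1) below completes the proof. ∎

*Proof of Theorem 3.5(iv).* In Lemma B.1 take $p=\nu^{-2}e^{-\nu}$ and $u_k=p\vee(e\nu)^{-k}$. Set $X_i=\nu(I_i-p)$. Then $\tau(k)\le\nu(e\nu)^{-k}\le e^{-k}$. Condition (3.3) holds because $\mathbb E|X_i|^q\le\nu^{q-2}e^{-\nu}\le(q-2)!$.

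With $r=\lceil\nu/\log(e\nu)\rceil$, the event $I_1=\dots=I_r=1$ has probability at least $pe^{-\nu}\ge e^{-3\nu}$. On this event,
$$
S_n\ge\nu r-\nu np\ge\frac{\nu^2}{\log(e\nu)}-\frac12\ge\frac{\nu^2}{2\log(e\nu)}.\qquad∎
$$

*Proof of Corollary 3.6.* The function $\nu\mapsto Q(n,\nu)/\nu$ is nonincreasing. Apply Corollary 3.4(a) with $\nu+2$, and Theorem 3.5(ii) with $\lfloor\nu/28\rfloor\ge\nu/56$. ∎

## Appendix C. Justifications for Table 1

Here $\asymp$ and $\lesssim$ hide constants depending only on $\gamma$. We have $L\asymp1/x$.

*The $\tau$-mixing column* is the order of $\sqrt x\,v_L+x(1+b_L)$. For polynomial rates, $b_L$ has order $1$, $\log(eL)$ or $L^{1-\gamma}$ according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. For geometric rates, $b_L\asymp1$.

Let $k_\sigma=\#\{k\ge0:\phi(k)\ge\sigma\}$. It has order $\sigma^{-1/\gamma}$ for polynomial rates and $\log^{1/\gamma}(e/\sigma)$ for geometric rates. For geometric rates, and for polynomial rates with $\gamma>1/2$, we have $v_L\asymp\sigma\sqrt{k_\sigma\wedge L}$. In these cases $\sqrt{k+1}\,\phi(k)$ is nonincreasing up to a constant factor. So $L<k_\sigma$ implies $\sigma\sqrt{k_\sigma x}\lesssim\phi(L)\le b_L/L$, and replacing $k_\sigma\wedge L$ by $k_\sigma$ does not change the total order.

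For polynomial rates with $\gamma=1/2$, we have $1+v_L\asymp\log(e+L\sigma^2)$. With $\gamma<1/2$, we have $v_L\lesssim L^{1/2-\gamma}$.

*The last column* comes from $xw_L$. For polynomial rates,
$$
w_L\lesssim\sum_{h=1}^L\frac{R_h}{\sqrt h},\qquad R_h^2=\sum_{j=1}^Lh^{-2\gamma}\wedge j^{-\gamma}.
$$
If $\gamma\ge3/2$, splitting at $j=h^2$ gives $R_h\lesssim h^{1-\gamma}$. Hence $w_L\lesssim\log(eL)$ for $\gamma=3/2$, and $w_L\lesssim1$ for $\gamma>3/2$. The latter bound also covers geometric rates, by comparison.

If $\gamma<3/2$, choose $\beta\in[0,\gamma]$ with $\gamma-\frac12<\beta<1$. Bounding the minimum by a weighted geometric mean gives $R_h^2\lesssim h^{-2(\gamma-\beta)}L^{1-\beta}$. Use this for $h\le\sqrt L$, and use $R_h^2\le Lh^{-2\gamma}$ otherwise. With $s=(1+L)^{-\gamma/2}$ we obtain
$$
w_L\lesssim L^{3/4-\gamma/2}+\sqrt L\sum_{\sqrt L<h\le L}h^{-\gamma-1/2}\asymp\sqrt L\,v_L(s).\tag{C.1}
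$$
The middle expression has order $L^{3/4-\gamma/2}$, $\sqrt L\log(eL)$ or $L^{1-\gamma}$ according as $\gamma>1/2$, $\gamma=1/2$ or $\gamma<1/2$.

*Optimality* follows from Theorem 3.5(ii) and (iii), applied with a fixed fraction of $\nu$ as in Corollary 3.6. The processes of (ii) are admissible in both settings, since the Lipschitz class on $[-1,1]$ satisfies A3 with $C_1=1$ and $C_2=2$.
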